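# The price of exact control of misclassification probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification into one of several populations when the misclassification probabilities, averaged over the training samples, must satisfy given linear equations exactly for every member of a class $\mathcal P$ of populations. The risk is evaluated in a regular parametric model of fixed dimension contained in $\mathcal P$. The equations are assumed to be solvable by a random guess with positive probabilities. For arbitrary $\mathcal P$ we find the smallest coefficient of $1/n$ in the excess risk, averaged over the parameter, and construct a randomized rule which attains it. The coefficient is governed by an algebraic tangent space of $\mathcal P$, which can be larger than the usual one. At this order exactness costs nothing for two normal populations with a common covariance matrix, and it has an explicit cost when $\mathcal P$ contains all distributions. For unit-variance normal populations with means $\theta$ and $\theta^\gamma$ ($\theta,\gamma>1$) and one prescribed error probability, it is free if $\gamma$ is rational and is not free if $\gamma$ is irrational.

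*Key words:* cut-off point, minimax rule, Neyman–Pearson classification, information inequality, unbiased estimator of zero.
*AMS subject classifications:* 62H30, 62F12, 62G15

## 1 Introduction

An observation is to be assigned to one of $K$ populations $\Pi_1,\dots,\Pi_K$ with unknown distributions $F=(F_1,\dots,F_K)$. We have independent training samples
$$X_{i1},\dots,X_{iN_i}\quad(i=1,\dots,K),$$
where $n=\sum N_i$ and $N_i/n\to\rho_i>0$. Let $P_i$ be the probability of misclassifying an observation from $\Pi_i$, taken over both the observation and the training samples.

For two normal populations with a common covariance matrix, Wakaki and Aoshima [16] treat the minimax criterion and the criterion with a bound on $P_1$ together, by minimizing $P_2$ subject to
$$P_1-kP_2=\alpha. \tag{1.1}$$
Following Anderson [1], they derive cut-off points for which (1.1) holds up to a remainder $O(n^{-3})$. They then find the best rule, to order $n^{-2}$, in a class built from two weighted Mahalanobis distances. Their Remark 3 points out that the cut-off method extends to other families, while their optimality theorem depends on normality. This leaves open how small the risk can be when all rules are allowed, when (1.1) must really hold, and when it must hold even if the model is wrong.

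For $k=0$, ranks give distribution-free control of $P_1$; see Broffitt, Randles and Hogg [4] and the theory of conformal prediction [15]. Tong, Feng and Li [14] control the conditional error with high probability. Huang [9] corrects the bias of empirical linear rules asymptotically. For several constraints, Angelopoulos [2] obtains control up to a stability term, and Hou and Zhang [8] obtain control within a tolerance, with rates for the excess risk. Efron [6] computed the coefficient of $1/n$ for particular unconstrained rules. We know of no earlier determination of the best coefficient under exact control.

We determine it for any number of populations, any linear conditions which a positive random guess satisfies, and any class $\mathcal P$ on which the conditions are imposed. The risk is measured in a parametric submodel of $\mathcal P$ which satisfies the regularity conditions of section 2. The best excess risk, averaged over a smooth prior, is $n^{-1}$ times the average of
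$$\Gamma=\tfrac12\operatorname{tr}(QJ^{-1})+\tfrac12\operatorname{tr}(H_{tt}^{-1}\Omega), \tag{1.2}$$
up to $o(n^{-1})$. The first term is the cost of estimating the discriminant functions. The second is the cost of the cut-off points, and only $\Omega$ depends on $\mathcal P$.

One might expect $\Omega$ to be the usual information bound for $\mathcal P$. This is false in general. The correct bound uses all directions which preserve, to first order, the identities $E_Fu=0$ valid on $\mathcal P$. These identities are polynomial in $F$, so the space is an analogue of the Zariski tangent space.

Unbiased estimators of zero have long played such a role in point estimation; see Barankin [3] and, for incomplete exponential families, Linnik [10]. Portnoy [13] and Pfanzagl [12] showed respectively that best unbiased estimators are efficient in regular exponential families and that they need not be efficient in general. Our lower bound adapts the van Trees argument [7]. Our construction uses an idea from Bernoulli factories [5,11], namely that a polynomial identity among independent unbiased estimates gives an exact linear relation.

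Section 3 proves the lower bound and section 4 constructs the optimal rule. Section 5 treats normal populations. The construction is meant to establish the constant and is not tuned for small samples. Terms of order $n^{-2}$ are not considered.

## 2 Class of rules and the algebraic tangent space

A *rule* is a measurable map $\phi$ from the sample space to the probability vectors in $\mathbb R^K$. A *sample rule* $\hat\phi$ also depends measurably on the training samples. Given vectors $c_i\in\mathbb R^K$ and $q\times K$ matrices $A_i$, put
$$R_F(\phi)=\sum_i\int c_i'\phi\,dF_i,\qquad \Psi_F(\phi)=\sum_i\int A_i\phi\,dF_i .$$
We call $R_F$ the risk. Since the components of $\phi$ sum to one, every system of linear equations in the allocation probabilities has the form $\Psi_F(\phi)=0$. A sample rule is *exact on* $\mathcal P$ if
$$E_F\Psi_F(\hat\phi)=0\quad\text{for all }F\in\mathcal P .$$
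For the construction we assume:

**(G)** There is a probability vector $g$ with positive components such that $\sum_iA_ig=0$.

For (1.1) with $k\ge0$, this means $-k<\alpha<1$.

### 2.1 The working model

Let $\{F_\theta:\theta\in\Theta\}\subset\mathcal P$, where $\Theta\subset\mathbb R^d$ is open. Let $f_i(x;\theta)$ be the densities with respect to a $\sigma$-finite measure $dx$. For $\zeta=(\theta,t)\in\Theta\times\mathbb R^q$ define
$$\ell(x;\zeta)=\sum_if_i(x;\theta)(c_i+A_i't),\qquad L_\zeta(\phi)=\int\ell'\phi\,dx=R_\theta(\phi)+t'\Psi_\theta(\phi).$$
Let $\phi_\zeta$ choose the smallest component of $\ell(x;\zeta)$, taking the first in case of a tie. It minimizes $L_\zeta$. We make the following assumptions.

**(C1)** The $f_i$ are positive and $C^2$ in $\theta$. They and their derivatives up to order two are dominated, locally in $\theta$, by an integrable function. The scores $s_i=\nabla_\theta\log f_i$ have finite second moment matrices, continuous in $\theta$, and $J=\sum\rho_iEs_is_i'$ is nonsingular.

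**(C2)** There is a continuous function $t(\theta)$ such that, with $\zeta(\theta)=(\theta,t(\theta))$, the rule $\phi^*_\theta=\phi_{\zeta(\theta)}$ satisfies $\Psi_\theta(\phi_\theta^*)=0$. The smallest component of $\ell(x;\zeta(\theta))$ is unique for almost every $x$. The probabilities $\int\phi_{\bar\zeta}\,dF_{i,\theta}$ are $C^2$ in $(\theta,\bar\zeta)$ near the graph of $\zeta(\cdot)$.

Let $H=H(\theta)$ be the Hessian of $\bar\zeta\mapsto L_{\zeta(\theta)}(\phi_{\bar\zeta})$ at $\zeta(\theta)$. It is nonnegative definite. We partition it according to $(\theta,t)$.

**(C3)** $H_{tt}$ is nonsingular, and $F_{i,\theta}\{\phi_{\bar\zeta}\ne\phi^*_\theta\}=O(|\bar\zeta-\zeta(\theta)|)$ locally uniformly in $\theta$.

**(C4)** Whenever $N_i/n\to\rho_i$, there are $\Theta$-valued estimators such that, locally uniformly in $\theta$, each moment of $\sqrt n|\hat\theta-\theta|$ is bounded and $nE(\hat\theta-\theta)(\hat\theta-\theta)'\to J^{-1}$.

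The rule $\phi^*_\theta$ has the smallest risk, $R^*(\theta)$, among rules with $\Psi_\theta=0$. Define
$$r_\theta(\phi)=L_\zeta(\phi)-L_\zeta(\phi_\theta^*),\qquad b_\theta(\phi)=\nabla_\zeta L_\zeta(\phi)-\nabla_\zeta L_\zeta(\phi^*_\theta)\qquad\text{at }\zeta=\zeta(\theta),$$
where the rules are held fixed in the differentiation. The $t$-part of $b_\theta$ is $\Psi_\theta$, and $r_\theta\ge0$. For an exact sample rule,
$$E_\theta R_\theta(\hat\phi)-R^*(\theta)=E_\theta r_\theta(\hat\phi). \tag{2.1}$$
Put $Q=H_{\theta\theta}-H_{\theta t}H_{tt}^{-1}H_{t\theta}$. If $z\in\mathbb R^{d+q}$ has $\theta$-part $\xi$, then
$$z'Hz=\xi'Q\xi+(Hz)_t'H_{tt}^{-1}(Hz)_t. \tag{2.2}$$

**Lemma 1.** *Assume (C1)–(C3), and write $\zeta=\zeta(\theta)$, $\phi^*=\phi^*_\theta$.*

*(i) Locally uniformly in $\theta$, as $z\to0$,*
$$r_\theta(\phi_{\zeta+z})=\tfrac12z'Hz+o(|z|^2),\qquad\Psi_\theta(\phi_{\zeta+z})=-(Hz)_t+O(|z|^2).$$
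*The function $\zeta(\theta)$ is $C^1$, with Jacobian $\dot\zeta$, and for fixed $\phi$*
$$\frac{\partial b_\theta(\phi)}{\partial\theta'}=H\dot\zeta+\Big(\int\nabla_\zeta^2\,\ell'(\phi-\phi^*)\,dx\Big)\dot\zeta .$$

*(ii) For every rule $\phi$ and every $z$,*
$$r_\theta(\phi)+z'b_\theta(\phi)\ge-\tfrac12z'Hz-\varepsilon_\theta(z)|z|^2,$$
*where $\varepsilon_\theta(z)$ is bounded in $z$, locally uniformly in $\theta$, and tends to zero as $z\to0$.*

*(iii) If $Er_\theta(\hat\phi_n)\to0$, then $E\int e\,|\hat\phi_n-\phi^*|\,dx\to0$ for every integrable $e\ge0$.*

*Proof.* The $C^2$ function $\mathcal L(\zeta,\bar\zeta)=L_\zeta(\phi_{\bar\zeta})$ is minimized in $\bar\zeta$ on the diagonal. Hence $\nabla_{\bar\zeta}\mathcal L=0$ there. Differentiating this identity shows that the matrix of mixed second derivatives is $-H$. Taylor's formula, the implicit function theorem and the chain rule give (i).

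For (ii) it suffices to take $z$ small, since $b_\theta$ is bounded. The left side is linear in $\phi$. Let $\phi^z$ minimize it pointwise. By (C1) its value at $\phi^z$ differs from $L_{\zeta+z}(\phi^z)-L_{\zeta+z}(\phi^*)$ by at most $|z|^2\int e|\phi^z-\phi^*|dx$, with $e$ integrable. This integral tends to zero because there are no ties. Moreover
$$L_{\zeta+z}(\phi^z)-L_{\zeta+z}(\phi^*)\ge\mathcal L(\zeta+z,\zeta+z)-\mathcal L(\zeta+z,\zeta)=-\tfrac12z'Hz+o(|z|^2).$$

For (iii), let $a(x)>0$ be the gap between the two smallest components of $\ell$. Then $2r_\theta(\phi)\ge\int a|\phi-\phi^*|dx$. Use $e\le Ma+e1\{e>Ma\}$ and let $M\to\infty$. □

### 2.2 The algebraic tangent space

Let $\mathbb H_\theta$ be the Hilbert space of $K$-tuples $\tau=(\tau_i)$ of square integrable functions with $\int\tau_i\,dF_{i,\theta}=0$, with inner product $\langle\tau,\tilde\tau\rangle=\sum\rho_i\int\tau_i\tilde\tau_i\,dF_{i,\theta}$.

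Let $u$ be a bounded function of finitely many independent observations $X_{ij}$ from the populations. Its gradient $\nabla u\in\mathbb H_\theta$ is given by
$$(\nabla u)_i(x)=\rho_i^{-1}\sum_j\{E_\theta(u\mid X_{ij}=x)-E_\theta u\},\qquad\text{so that}\quad\langle\nabla u,\tau\rangle=E_\theta\Big[u\sum_{i,j}\tau_i(X_{ij})\Big]. \tag{2.3}$$
Let $\mathcal N$ be the vector space of all such $u$, of any sample sizes, with $E_Fu=0$ for every $F\in\mathcal P$. The *algebraic tangent space* of $\mathcal P$ at $\theta$ is
$$\mathcal T_\theta=\{\nabla u:u\in\mathcal N\}^\perp .$$
Differentiating $E_\theta u=0$ shows that it contains the components of the score $s=(s_i)$. If $\mathcal P$ contains all distributions, then $\mathcal T_\theta=\mathbb H_\theta$, as one sees from the paths $(1+\epsilon\tau_i)F_{i,\theta}$ with bounded $\tau$.

Let $\psi\in\mathbb H_\theta^q$ have components $\psi_i=\rho_i^{-1}(A_i\phi^*_\theta-\int A_i\phi_\theta^*dF_{i,\theta})$. We define $\Omega(\theta)$ as the Gram matrix of the projection of $\psi$ on $\mathcal T_\theta$, and $\Gamma(\theta)$ by (1.2).

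The smallest and largest possible values of $\Omega$ are
$$\Omega_0=\dot\Psi J^{-1}\dot\Psi',\qquad\Omega_1=\sum_i\rho_i^{-1}\operatorname{Cov}_{F_{i,\theta}}(A_i\phi_\theta^*),$$
where $\dot\Psi=\langle\psi,s'\rangle$. They correspond to the span of the scores and to $\mathbb H_\theta$. We write $\Gamma_0$ and $\Gamma_1$ for the resulting values of $\Gamma$. Differentiating $\Psi_\theta(\phi^*_\theta)=0$ gives $\dot\Psi=(H\dot\zeta)_t$, so by (2.2)
$$\Gamma_0=\tfrac12\operatorname{tr}(\dot\zeta'H\dot\zeta J^{-1}). \tag{2.4}$$

By Pythagoras' theorem,
$$\operatorname{tr}(H_{tt}^{-1}\Omega)=\inf_{u\in\mathcal N^q}\omega_u(\theta),\qquad\omega_u(\theta)=\operatorname{tr}\{H_{tt}^{-1}\operatorname{Gram}(\psi-\nabla u)\}. \tag{2.5}$$
Each $\omega_u$ is continuous by (C1)–(C3). Thus $\Gamma$ is upper semicontinuous and locally bounded.

## 3 Lower bounds for the risk

By a *prior* we mean a $C^1$ probability density $\pi$ with compact support in $\Theta$ and $\int|\nabla\pi|^2/\pi<\infty$.

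**Theorem 2.** *Assume (C1)–(C3). For every sequence of sample rules exact on $\mathcal P$ and every prior $\pi$,*
$$\liminf_{n\to\infty}\ n\int\{E_\theta R_\theta(\hat\phi)-R^*(\theta)\}\,\pi\,d\theta\ \ge\ \int\Gamma\,\pi\,d\theta. \tag{3.1}$$

*Proof.* We use (2.1), and may suppose that the lower limit is finite. Pass to a subsequence along which it is attained and $E_\theta r_\theta(\hat\phi)\to0$ for $\pi$-almost every $\theta$. Fix such a $\theta$ with $\pi(\theta)>0$.

Let $X_{i0}$ be an additional observation from $\Pi_i$. Exactness says that the components of $\sum_iA_i\hat\phi(X_{i0})$ belong to $\mathcal N$. Let $\tau$ be the projection of $\psi$ on $\mathcal T_\theta$, and put $U=\sum_i\sum_{j=1}^{N_i}\tau_i(X_{ij})$. By (2.3) and Lemma 1(iii),
$$E_\theta[\Psi_\theta(\hat\phi)U']=-\sum_iE_\theta\int A_i\hat\phi\,\tau_i'\,dF_{i,\theta}\ \longrightarrow\ -\Omega. \tag{3.2}$$

Let $G(\theta)$ be any $C^1$ matrix function of size $(d+q)\times d$, and let $S=\sum_i\sum_{j=1}^{N_i}s_i(X_{ij})$. Set
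$$z_1=\frac1nG\Big(S+\frac{\nabla\pi}\pi\Big),\qquad z_2=\frac1n\binom{0}{H_{tt}^{-1}U},\qquad M_n(\theta)=nE_\theta[r_\theta(\hat\phi)+z_1'b_\theta(\hat\phi)].$$
By the central limit theorem and convergence of second moments, $n|z_1+z_2|^2$ is uniformly integrable. Since the scores lie in $\mathcal T_\theta$, we have $n^{-1}EUS'\to\dot\Psi$. Apply Lemma 1(ii) with $z=z_1+z_2$, and evaluate $nEz_2'b_\theta(\hat\phi)$ by (3.2). This gives
$$\liminf M_n(\theta)\ge\tfrac12\operatorname{tr}(H_{tt}^{-1}\Omega)-\tfrac12\operatorname{tr}(G'HGJ)-\operatorname{tr}(G'H_{\cdot t}H_{tt}^{-1}\dot\Psi). \tag{3.3}$$
Lemma 1(ii) with $z=z_1$ gives $M_n\ge-C(1+|\nabla\pi/\pi|^2)$. Hence Fatou's lemma allows us to integrate (3.3) against $\pi$.

Next, integration by parts in $\theta$ with the sample held fixed gives
$$n\int E_\theta[z_1'b_\theta(\hat\phi)]\,\pi\,d\theta=-\int E_\theta\big[\operatorname{div}_\theta\{G'b_\theta(\hat\phi)\}\big]\pi\,d\theta\ \longrightarrow\ -\int\operatorname{tr}(G'H\dot\zeta)\,\pi\,d\theta. \tag{3.4}$$
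The limit follows from Lemma 1(i), (iii) and dominated convergence. The left side of (3.1) is therefore at least the $\pi$-integral of $\operatorname{tr}(G'H\dot\zeta)$ plus the right side of (3.3).

Finally, let $G$ tend uniformly on the support of $\pi$ to the continuous function
$$G_0=\binom{I_d}{-H_{tt}^{-1}H_{t\theta}}J^{-1}.$$
Since $G_0'H=J^{-1}(Q,\ 0)$, the integrand tends to $\Gamma$. □

The criteria behind (1.1) do not themselves require equality. The next theorem covers rules which are not exact.

**Theorem 3.** *Assume (C1)–(C3), and let $\pi$ be a prior.*

*(a) Every sequence of sample rules satisfies $\liminf n\int E_\theta r_\theta(\hat\phi)\,\pi\,d\theta\ge\int\Gamma_0\,\pi\,d\theta$.*

*(b) Suppose that $q=1$, $t(\theta)>0$, and $E_F\Psi_F(\hat\phi)\le0$ for all $K$-tuples of distributions $F$. Then (3.1) holds with $\Gamma=\Gamma_1$.*

*Proof.* For (a), repeat the preceding proof with $z_2=0$. The lower bound is the integral of $\operatorname{tr}(G'H\dot\zeta)-\frac12\operatorname{tr}(G'HGJ)$. Let $G\to\dot\zeta J^{-1}$ and use (2.4).

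For (b), let $B(\epsilon)\le0$ be the value of $E_F\Psi_F(\hat\phi)$ at $F_i=(1+\epsilon\psi_i)F_{i,\theta}$. The excess risk is $Er_\theta-tB(0)\ge Er_\theta$. In the definition of $M_n$, replace $Er_\theta$ by the excess risk. It is enough to prove the limit in (3.2), with $\tau=\psi$, along subsequences on which $M_n(\theta)$ is bounded above.

Lemma 1(ii) implies $|b_\theta|^2\le Cr_\theta$. By the Cauchy–Schwarz inequality, along such a subsequence $Er_\theta$, $|B(0)|$ and $E\Psi_\theta(\hat\phi)^2$ are all $O(n^{-1})$.

For $n\epsilon^2\le1$, the likelihood ratio $\prod(1+\epsilon\psi_i(X_{ij}))$ equals $1+\epsilon U$ plus a remainder of $L^2$ norm $O(n\epsilon^2)$. Hence
$$B(\epsilon)=B(0)+\epsilon B'(0)+O(\sqrt n\,\epsilon^2).$$
Taking $\epsilon=\pm n^{-3/4}$ gives $B'(0)=O(n^{-1/4})$. But $B'(0)$ is the difference between the two sides of the equality in (3.2). So the limit in (3.2) remains valid. □

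## 4 Attaining the bound

Throughout this section we assume (G). Let $g_*$ be the smallest component of $g$, and put
$$\mathcal H=\{\phi-g:\phi\text{ is a rule}\}.$$
This set is convex, and $c\mathcal H\subset\mathcal H$ for $-g_*\le c\le1$. The map $\Psi_F$ is linear, and $\Psi_F(\phi-g)=\Psi_F(\phi)$.

A *tuple* $W=(X_1,\dots,X_K)$ consists of one observation from each population. The vector $A(W,\phi)=\sum_iA_i\phi(X_i)$ has mean $\Psi_F(\phi)$.

Fix affinely independent $v_0,\dots,v_q\in\mathbb R^q$ with sum zero. Define $\|v\|=\sum|a_l|$, where $v=\sum a_lv_l$ and $\sum a_l=0$. Let $B_0$ be an upper bound for $\|A(W,\phi)\|$.

### 4.1 Exact balancing

We need unbiased estimates whose range is small for every sample, and not only with high probability.

**Lemma 4.** *Let $Y_1,\dots,Y_m$ be i.i.d. in $\mathbb R^q$ with $\|Y_j-v\|\le B$, and let $\beta>0$. Let $j^*$ be the first $j$ with $\|\sum_{i\le j}(Y_i-v)\|>m\beta$, and let $j^*=m$ if there is none. Put $\sigma=j^*/m$ and $V=m^{-1}\sum_{j\le j^*}Y_j$. Then*
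$$EV=E\sigma\cdot EY_1,\qquad\|V-\sigma v\|\le\beta+B/m .$$
*If $\|EY_1-v\|\le\beta/2$, then $\Pr(\sigma<1)\le Ce^{-cm\beta^2/B^2}$, where $C,c>0$ depend only on $q$.*

*Proof.* The three assertions follow from Wald's identity, the definition of $j^*$, and the maximal form of Hoeffding's inequality. □

We call $(\sigma,V)$ the *stopped average* with centre $v$ and tolerance $\beta$. Put $\kappa=g_*/\{8(q+1)^2\}$.

**Lemma 5.** *Let $\phi_0,\dots,\phi_q$ be fixed rules, let $0<\delta\le1$, and suppose $m\kappa\delta\ge2(B_0+2)$. From $(q+1)Tm$ independent tuples one can compute a number $Z\in[-g_*,1]$, and an element $h_D\in\mathcal H$ for every $\|D\|\le\kappa\delta$, with the following properties.*

*(i) $E_F\Psi_F(h_D)=-(E_FZ)\,D$ for every $F$ and $D$.*

*(ii) Suppose $\|\Psi_F(\phi_l)-\delta v_l\|\le\kappa\delta/4$ for all $l$. Then, outside an event of probability at most $CTe^{-cm\delta^2}$, we have $Z\ge1-(3/4)^T$ and every $h_D/Z$ is a convex combination of the $\phi_l-g$. The constants depend only on $q,g_*,B_0$.*

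*Proof.* We first describe one trial. For each $l$, use a separate set of $m$ tuples to form the stopped average $(\sigma_l,V_l)$ of $A(W_j,\phi_l)$, with centre $\delta v_l$ and tolerance $\kappa\delta/2$. Call the trial *successful* if all $\sigma_l=1$.

Let $M$ be the matrix with columns $(\delta v_l',1)'$. Let $Y$ be the matrix with columns $M^{-1}(V_l',\sigma_l)'$, and put $y=M^{-1}(-D',1)'$. By Lemma 4, each column of $Y-\operatorname{diag}(\sigma_l)$ has $\ell^1$ norm at most $\kappa$. The components of $y$ sum to one and are at least $1/\{2(q+1)\}$.

Let $Z^\circ=\det Y$, and let $w_l$ be the determinant obtained by replacing column $l$ of $Y$ by $y$. Cramer's rule gives
$$\sum_lw_lV_l=-Z^\circ D,\qquad\sum_lw_l\sigma_l=Z^\circ .$$
Put $h^\circ=\sum_lw_l\sigma_l(\phi_l-g)$. Since $w_l$ is independent of $(\sigma_l,V_l)$,
$$E\Psi_F(h^\circ)=\sum_lEw_l\cdot E\sigma_l\cdot\Psi_F(\phi_l)=\sum_lE(w_lV_l)=-(EZ^\circ)D. \tag{4.1}$$

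The absolute value of a determinant is at most the product of the $\ell^1$ norms of its columns. By multilinearity, both $|Z^\circ-\prod\sigma_l|$ and $|w_l-y_l\prod_{k\ne l}\sigma_k|$ are at most
$$(1+\kappa)^{q+1}-1\le\frac{g_*}{4(q+1)}.$$
In a successful trial, therefore, $1/2\le Z^\circ\le3/2$ and all $w_l>0$. In any trial $-g_*\le Z^\circ\le3/2$, and the negative parts of the $w_l\sigma_l$ have sum at most $g_*/4$. The positive parts then have sum at most $3/2+g_*/4$. Since $-g_*\mathcal H\subset\mathcal H$, it follows that $h^\circ\in2\mathcal H$.

Now run $T$ independent trials. Put $a_1=1/2$. Put $a_{j+1}=a_j(1-Z_j^\circ/2)$ if trial $j$ is successful, and $a_{j+1}=0$ otherwise. Define
$$Z=\sum_ja_jZ_j^\circ,\qquad h_D=\sum_ja_jh_j^\circ .$$
Each $a_j$ depends only on earlier trials and not on $D$. So (4.1) gives (i).

If the first $j-1$ trials succeed, they contribute $1-2a_j$ to $Z$. Their contribution to $h_D$ is $1-2a_j$ times a convex combination of the $\phi_l-g$. If trial $j$ then fails, it contributes an element of $2a_j\mathcal H$, and later trials contribute nothing. Thus always $h_D\in\mathcal H$ and $-g_*\le Z\le1$. If all trials succeed, $1-Z=2a_{T+1}\le(3/4)^T$. Lemma 4 bounds the probability of a failure. □

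### 4.2 The optimal rule

**Theorem 6.** *Assume (G) and (C1)–(C4), and let $\mathcal P$ be any class containing the working model. There is a sequence of sample rules, each exact on $\mathcal P$, such that $n\{E_\theta R_\theta(\hat\phi)-R^*(\theta)\}$ is bounded on compact subsets of $\Theta$ and*
$$\limsup_{n\to\infty}\ n\{E_\theta R_\theta(\hat\phi)-R^*(\theta)\}\le\Gamma(\theta)\quad\text{for every }\theta .$$
*Consequently this sequence attains equality in (3.1) for every prior.*

*Proof.* For the finitely many $n$ at which a size requirement below fails, use the rule $g$. Put
$$m=\lfloor n^{0.9}\rfloor,\quad T=\lceil\log^2n\rceil,\quad\beta=n^{-0.4},\quad\eta=n^{-0.3},\quad\delta_1=n^{-0.36},\quad\delta_2=n^{-0.05}.$$
Divide the training data into the following independent parts:

- a *pilot sample* with $\lfloor\rho_im\rfloor$ observations from $\Pi_i$, which gives the estimator $\tilde\theta$;
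- $m$ tuples $W_1,\dots,W_m$;
- two *balancing samples*, each of $(q+1)Tm$ tuples;
- a *main sample* of $m$ blocks, each with $n_i$ observations from $\Pi_i$, which gives the estimator $\hat\theta$.

We take $n_i$ as large as possible, so that $mn_i/n\to\rho_i$.

*Step 1. The main rule.* Let $\phi[\theta,v]$ be the rule $\phi_\zeta$ at $\zeta=(\theta,\,t(\theta)-H_{tt}(\theta)^{-1}v)$. By Lemma 1(i) and (C1), for $\bar\theta$ near $\theta$ and small $v$,
$$\Psi_\theta(\phi[\bar\theta,v])=v+O(|\bar\theta-\theta|+|v|^2),\qquad r_\theta(\phi[\bar\theta,v])=O(|\bar\theta-\theta|^2+|v|^2). \tag{4.2}$$

By Lindelöf's theorem, applied to the open sets $\{\omega_u<c\}$ for rational $c$, there is a sequence $u_1=0,u_2,\dots$ in $\mathcal N^q$ which gives the infimum in (2.5) at every $\theta$. Let $k_n\le n$ be the largest index such that $u_1,\dots,u_{k_n}$ are bounded by $\log n$ and each uses at most $\log n$ observations. Then $k_n\to\infty$. Among these functions, let $u$ minimize $\omega_u(\tilde\theta)$.

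Put $\tilde\phi=\phi[\tilde\theta,0]$. In block $j$ of the main sample, define
$$Y_j=\sum_i(\text{mean of }A_i\tilde\phi\text{ over the observations from }\Pi_i)-(\text{U-statistic with kernel }u).$$
Given the pilot sample, the $Y_j$ are i.i.d. and bounded by $O(\log n)$. Their mean is $\Psi_F(\tilde\phi)$ for every $F\in\mathcal P$. With $\bar Y=m^{-1}\sum Y_j$, the main rule is
$$\phi^\circ=\phi[\hat\theta,\hat v],\qquad\hat v=\Psi_{\hat\theta}(\tilde\phi)-\bar Y .$$

*Step 2. The correction.* Let $(\sigma,V)$ be the stopped average of $A(W_j,\phi^\circ)$, and $(\tilde\sigma,\tilde V)$ that of $Y_j-A(W_j,\tilde\phi)$. Both have centre $0$ and tolerance $\beta$. Put
$$D=(1-\eta)(V+\tilde V)/\eta .$$
For large $n$ and every sample, $\|D\|\le3\beta/\eta\le\kappa\delta_2$.

For $a=1,2$, apply Lemma 5 to balancing sample $a$, with $\delta=\delta_a$ and the rules $\phi[\tilde\theta,\delta_av_l]$. Denote its output by $(Z_a,h^{(a)}_D)$. Define
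$$h=\begin{cases}Z_2h_D^{(1)}&\text{if }\|D\|\le\kappa\delta_1,\\ Z_1h_D^{(2)}&\text{otherwise,}\end{cases}\qquad\hat\phi=g+(1-\eta)Z_1Z_2\,\sigma(\phi^\circ-g)+\eta h .$$
By the properties of $\mathcal H$, this is a sample rule.

*Step 3. Exactness.* Let $F\in\mathcal P$, and condition throughout on the pilot sample. Lemma 4 gives $E\tilde V=0$. Conditioning also on the main sample, it gives $EV=E[\sigma\Psi_F(\phi^\circ)]$. Hence
$$(1-\eta)E[\sigma\Psi_F(\phi^\circ)]=\eta ED.$$
The two balancing samples and $(\sigma,\phi^\circ,D)$ are independent. By Lemma 5(i), $E[\Psi_F(h)\mid D]=-EZ_1\,EZ_2\,D$ in both cases of the definition of $h$. The two terms of $E\Psi_F(\hat\phi)$ therefore cancel.

*Step 4. The risk.* Now let $F=F_\theta$. All estimates below are locally uniform in $\theta$. Since $r_\theta$ is bounded, events of probability $o(n^{-1})$ can be discarded. By (C4) and Lemma 10 in the appendix, we may suppose that
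$$|\tilde\theta-\theta|\le n^{-0.449},\qquad|\hat\theta-\theta|\le n^{-0.499},\qquad|\bar Y-\Psi_\theta(\tilde\phi)|\le n^{-0.499}. \tag{4.3}$$
Write $\phi^\circ=\phi_{\zeta(\theta)+z}$. Both $|\hat v|$ and $|z|$ are $O(|\hat\theta-\theta|+|\bar Y-\Psi_\theta(\tilde\phi)|)$. The mixed second derivatives in (C2) are locally bounded. Using this and (4.2) at $\hat\theta$, we get
$$\Psi_\theta(\phi^\circ)-\Psi_\theta(\tilde\phi)=\Psi_{\hat\theta}(\phi^\circ)-\Psi_{\hat\theta}(\tilde\phi)+O(n^{-0.948})=-\bar Y+O(n^{-0.948}). \tag{4.4}$$

In particular $\|\Psi_\theta(\phi^\circ)\|\le\beta/2$. By Lemma 4 we may suppose that $\sigma=\tilde\sigma=1$, so that
$$V+\tilde V=\bar Y+m^{-1}\sum_jA(W_j,\phi^\circ-\tilde\phi).$$
Given the pilot and main samples, the summands are independent and bounded. Their variances are $O(n^{-0.449})$ by (C3). Bernstein's inequality and (4.4) show that the right side is $O(n^{-0.67})$, outside an event of probability $O(\exp(-cn^{0.009}))$. Thus $\|D\|=O(n^{-0.37})$, which is less than $\kappa\delta_1$.

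By (4.2), Lemma 5(ii) applies to both balancing samples. Hence $\hat\phi$ is a convex combination of $\phi^\circ$, of the rules $\phi[\tilde\theta,\delta_1v_l]$ with total weight at most $\eta$, and of $g$ with weight at most $2(3/4)^T$. Since $\eta\delta_1^2=n^{-1.02}$,
$$r_\theta(\hat\phi)\le r_\theta(\phi^\circ)+o(n^{-1}).$$

Finally, Lemma 1(i), (2.2) and (4.4) give
$$r_\theta(\phi^\circ)=\tfrac12(\hat\theta-\theta)'Q(\hat\theta-\theta)+\tfrac12\{\bar Y-\Psi_\theta(\tilde\phi)\}'H_{tt}^{-1}\{\bar Y-\Psi_\theta(\tilde\phi)\}+o(|z|^2+n^{-1}).$$
Take expectations, using (C4) and Lemma 10. We obtain
$$nE_\theta r_\theta(\hat\phi)\le\tfrac12\operatorname{tr}(QJ^{-1})+\tfrac12\min_{k\le k_n}\omega_{u_k}(\theta)+o(1).$$
The right side is locally bounded and tends to $\Gamma(\theta)$. The last assertion of the theorem follows from Fatou's lemma and Theorem 2. □

**Remark 1.** By Lemma 1(i) and (2.4), the plug-in rule $\phi^*_{\hat\theta}$ has $nEr_\theta\to\Gamma_0$. Changing its multiplier $t$ by $O(n^{-1})$ does not affect this limit. So the difference $\Gamma-\Gamma_0$ cannot be detected by asymptotic corrections of cut-off points within the working model.

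## 5 Normal populations

**Lemma 7.** *Suppose that every member of $\mathcal P$ consists of nonsingular normal distributions $N_p(\mu_i,\Sigma_i)$ whose parameters satisfy a given system of polynomial equations. Then each element of $\mathcal T_\theta$ is the score, in the unrestricted normal family, of a direction annihilated by the differentials of these polynomials. If all such directions are tangent to the working model, then $\Gamma(\theta)=\Gamma_0(\theta)$.*

*Proof.* Any polynomial in the means of bounded functions is the expectation of a bounded statistic. The characteristic function $\chi$ of a normal distribution satisfies
$$\chi(w+3h)\chi(w+h)^3=\chi(w+2h)^3\chi(w).$$
The real and imaginary parts of this identity give elements of $\mathcal N$. Let $\tau\in\mathcal T_\theta$. Orthogonality to their gradients says that all third differences of the smooth function
$$w\mapsto E[\tau_i(X)e^{\sqrt{-1}\,w'X}]/\chi_i(w)$$
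vanish. This function is therefore a polynomial of degree at most two. By Fourier inversion, so is $\tau_i$. Thus $\tau$ is a normal score.

The bounded functions $e^{-|x|^2/2}(1,x,xx')$ have means $c\,(1,\nu,C+\nu\nu')$, where
$$c>0,\qquad C=(I_p+\Sigma^{-1})^{-1},\qquad\nu=(I_p-C)\mu .$$
Conversely, $\Sigma=(I_p-C)^{-1}C$ and $\mu=(I_p-C)^{-1}\nu$. Take one of the given polynomials and multiply it by large powers of the $c_i$ and of $\det(I_p-C_i)$. The product is the expectation of an element of $\mathcal N$. The multiplier is positive, so the differential of the polynomial annihilates the direction of $\tau$. □

### 5.1 A common covariance matrix

Let the working model consist of the pairs $N_p(\mu_1,\Sigma)$, $N_p(\mu_2,\Sigma)$ with Mahalanobis distance $\Delta>0$. We minimize $P_2$ under (1.1), where $k\ge0$ and $-k<\alpha<1$. Let $\Phi$ be the standard normal distribution function. Define $y_1,y_2$ by
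$$y_1+y_2=\Delta,\qquad\Phi(-y_1)-k\Phi(-y_2)=\alpha,$$
and put $a_i=\Phi'(y_i)$.

**Corollary 8.** *Theorems 2 and 6 apply, with*
$$\Gamma=\frac{\Delta a_1a_2}{2(a_1+ka_2)}\Big\{(p-1)\Big(1+\frac1{\rho_1\rho_2\Delta^2}\Big)+\frac{\Omega}{(a_1+ka_2)^2}\Big\}. \tag{5.1}$$

*(a) If $\mathcal P$ is the normal model, then*
$$\Omega=\Omega_0=\frac{a_1^2}{\rho_1}+\frac{k^2a_2^2}{\rho_2}+\frac{(y_1a_1-ky_2a_2)^2}2 .$$
*For $k=0$, the bound (3.1) then holds for all sample rules with $P_1\le\alpha$ on the model. For $k>0$ and $\alpha=0$, it holds for all sample rules if the risk is replaced by $\max(P_1/k,P_2)$.*

*(b) If $\mathcal P$ contains all pairs of distributions, then*
$$\Omega=\Omega_1=\frac{\Phi(y_1)\Phi(-y_1)}{\rho_1}+\frac{k^2\Phi(y_2)\Phi(-y_2)}{\rho_2}.$$
*For $k=0$, the bound (3.1) then holds for all sample rules with $P_1\le\alpha$ on $\mathcal P$.*

*Proof.* For $t>0$ and $kt<1$, the rule $\phi_\zeta$ chooses $\Pi_1$ on the half-space $tf_1>(1-kt)f_2$. This gives (C2) and (C3), with $t(\theta)=a_2/(a_1+ka_2)$. Conditions (C1) and (C4) are standard, with the maximum likelihood estimator.

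By an affine change of coordinates, take $\Sigma=I_p$, $\mu_1=y_1e_1$ and $\mu_2=-y_2e_1$, where $e_1$ is the first unit vector. The nearby half-space $x_1+\epsilon_0+\epsilon'(x_2,\dots,x_p)'>0$ has error probabilities
$$\Phi\Big(-\frac{y_1+\epsilon_0}{\sqrt{1+|\epsilon|^2}}\Big),\qquad\Phi\Big(-\frac{y_2-\epsilon_0}{\sqrt{1+|\epsilon|^2}}\Big).$$
To leading order, therefore,
$$r_\theta=\tfrac12ta_1\Delta(\epsilon_0^2+|\epsilon|^2),\qquad\Psi_\theta=-(a_1+ka_2)\epsilon_0 .$$
For the plug-in direction $\hat\Sigma^{-1}(\hat\mu_1-\hat\mu_2)$, each component of $\sqrt n\,\epsilon$ has asymptotic variance $1+1/(\rho_1\rho_2\Delta^2)$. With (2.2) this gives (5.1).

Lemma 7 applies to the equations $\Sigma_1=\Sigma_2$. The value of $\Omega_0$ is obtained by differentiating $P_1-kP_2$ with respect to the two means and the standard deviation of $x_1$. The value of $\Omega_1$ is immediate.

The assertions about rules which are not exact follow from Theorem 3. Indeed $L_\zeta=tP_1+(1-kt)P_2-t\alpha$. This is at most $P_2$ when $k=0$ and $P_1\le\alpha$, and at most $\max(P_1/k,P_2)$ when $k>0$ and $\alpha=0$. □

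The following values of $\Gamma_1/\Gamma_0$ are computed from (5.1) for the condition $P_1=P_2$ with $\rho_1=\rho_2$. They measure the cost of keeping the two errors equal for all distributions.

| $\Phi(-\Delta/2)$ | $p=1$ | $p=6$ | $p=12$ |
|---|---|---|---|
| 0.1 | 2.92 | 1.21 | 1.10 |
| 0.2 | 2.04 | 1.08 | 1.03 + 0.01 = 1.04 |
| 0.3 | 1.74 | 1.03 | 1.01 |

**Remark 2.** The theorems also apply to the conditions $P_1=\dots=P_K$, with risk $P_K$, for $K$ normal populations with a common covariance matrix and affinely independent means. The uniform guess satisfies (G). Here $L_\zeta=\sum\lambda_iP_i$ with $\sum\lambda_i=1$, and $\phi_\zeta$ maximizes $\lambda_if_i$. The vector of log density ratios is nonsingular normal, which gives the smoothness required in (C2) and (C3).

The concave function $1-\int\max_i\lambda_if_i\,dx$ increases on moving from a face $\lambda_j=0$ of the simplex towards the $j$th vertex. In the interior its second differential is $-\sum_{i<j}w_{ij}(d\log\lambda_i-d\log\lambda_j)^2$, with positive boundary integrals $w_{ij}$. It therefore has a unique, interior, nondegenerate maximum, which defines $t(\theta)$. By Lemma 7 and Theorem 3(a), the rule of Theorem 6 for the normal class attains the best averaged coefficient of $1/n$ for the risk $\max_iP_i$ among all sample rules.

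### 5.2 Means on a curve

The algebraic tangent space cannot be replaced by the usual one, even for normal populations. Fix $\gamma>1$ and $0<\alpha<1$. Let both $\mathcal P$ and the working model be
$$\Pi_1:N(\theta,1),\qquad\Pi_2:N(\theta^\gamma,1),\qquad\theta>1 .$$
We minimize $P_2$ subject to $P_1=\alpha$. Put $\Delta=\theta^\gamma-\theta$, $\lambda=\gamma\theta^{\gamma-1}$ and $a_2=\Phi'(\Delta-\Phi^{-1}(1-\alpha))$.

**Corollary 9.** *Theorems 2 and 6 apply to this problem, with*
$$\Gamma(\theta)=\begin{cases}\dfrac{\Delta a_2}{2(\rho_1+\rho_2\lambda^2)}=\Gamma_0(\theta)&\text{if }\gamma\text{ is rational},\\[2ex]\dfrac{\Delta a_2}{2\rho_1}>\Gamma_0(\theta)&\text{if }\gamma\text{ is irrational}.\end{cases}$$

*Proof.* Conditions (C1)–(C3) hold as in Corollary 8. For (C4), take one scoring step from the first sample mean, truncating both the initial and the final estimate below at $1+1/n$. The calculation leading to (5.1) gives $\Gamma=\Delta a_2\Omega/(2a_1^2)$. Here $\Omega_0=a_1^2/(\rho_1+\rho_2\lambda^2)$.

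If $\gamma=i/j$, apply Lemma 7 to the equations $\mu_2^j=\mu_1^i$ and $\Sigma_1=\Sigma_2=1$.

Let $\gamma$ be irrational and $u\in\mathcal N$. Its expectation under $N(\mu_1,1)$, $N(\mu_2,1)$ extends to an entire function $G(\mu_1,\mu_2)$. We have $G(e^w,e^{\gamma w})=0$ for $w>0$, and hence for all complex $w$. Replacing $w$ by $w+2\pi\sqrt{-1}\,j$ shows that $G(e^w,\cdot)$ vanishes on a dense subset of a circle. Thus $G\equiv0$.

It follows that $\mathcal T_\theta$ contains the scores of both means separately. By Lemma 7, applied to $\Sigma_1=\Sigma_2=1$, it is their span. Hence $\Omega=a_1^2/\rho_1$. □

For irrational $\gamma$, a rule which is exact on the curve is automatically exact for all pairs of means. The information about $\theta$ in the second sample then cannot lower the coefficient of $1/n$.

## A The variance of the cut-off statistic

**Lemma 10.** *In the proof of Theorem 6, let $F=F_\theta$, and condition on a pilot sample with $|\tilde\theta-\theta|\le n^{-0.449}$. Put $\bar e=\bar Y-\Psi_\theta(\tilde\phi)$. Uniformly over such samples, and locally uniformly in $\theta$,*
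$$\Pr(|\bar e|>n^{-0.499})=o(n^{-1}),\qquad nE[\bar e'H_{tt}^{-1}\bar e]=\min_{k\le k_n}\omega_{u_k}(\theta)+o(1).$$

*Proof.* Changing one observation changes $\bar Y$ by $O(n^{-1}\log^2n)$. The first assertion follows from the bounded differences inequality.

Let $\tilde\psi$ be defined as $\psi$, with $\tilde\phi$ in place of $\phi_\theta^*$. The linear part of the Hoeffding decomposition of $Y_j$ is
$$\sum_i\frac{\rho_i}{n_i}\sum_{X\text{ from }\Pi_i\text{ in block }j}(\tilde\psi-\nabla u)_i(X).$$
Its contribution to $n\operatorname{Cov}(\bar Y)$ is $(1+o(1))\operatorname{Gram}(\tilde\psi-\nabla u)$, in the sense of quadratic forms.

Two given observations occur together in a fraction $O(n^{-0.2}\log^2n)$ of the terms of the U-statistic. So the second difference of $Y_j$ in these two observations is $O(n^{-0.2}\log^3n)$. The variance of the nonlinear part is at most the sum of the mean squared second differences over the $O(n^{0.2})$ pairs, which is $O(n^{-0.2}\log^6n)$. Its contribution to $n\operatorname{Cov}(\bar Y)$ is $O(n^{-0.1}\log^6n)$.

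By (C1), the total variation distance between $F_{i,\theta}$ and $F_{i,\tilde\theta}$ is $O(|\tilde\theta-\theta|)$. By (C3), so is the probability that $\tilde\phi\ne\phi_\theta^*$. For $k\le k_n$, the functions $\nabla u_k$ are $O(\log^2n)$ and involve at most $\log n$ integrations. Replacing $\theta$ by $\tilde\theta$, or $\phi^*_\theta$ by $\tilde\phi$, therefore changes the Gram matrices by $O(|\tilde\theta-\theta|\log^5n)=o(1)$.

Since $H_{tt}$ is continuous and positive definite, the three numbers
$$\omega_{u_k}(\theta),\qquad\omega_{u_k}(\tilde\theta),\qquad\operatorname{tr}\{H_{tt}^{-1}\operatorname{Gram}(\tilde\psi-\nabla u_k)\}$$
agree up to a factor $1+o(1)$ and an added $o(1)$, uniformly in $k\le k_n$. The function $u$ minimizes the second of them, and this minimum is locally bounded because $u_1=0$. The second assertion follows. □
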